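# When Neuron-Wise Spheres Make Training Easy: A Sharp Threshold for Two-Layer Teacher–Student Networks with a Skip Connection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mano optimizer rests on the unproved hypothesis that networks are easy to train on a product of neuron-wise spheres. We study this hypothesis in the two-layer teacher–student model with Gaussian inputs, population squared loss and a fitted linear skip connection. Both networks have $k$ unit-norm neurons and output weights equal to one. For a class of activations containing SiLU, GELU and softplus, we prove that there are no spurious local minima whenever the teacher's Gram matrix is within $c/k$ of the identity in operator norm. This holds at every width and covers random teachers in dimension $d\ge Ck^3$ with high probability. The radius is optimal up to a constant: some teachers at distance $C/k$ have a strict spurious local minimum. Inside the radius, row-wise Mano with momentum and added Gaussian gradient noise reaches arbitrarily small expected loss in polynomially many steps, from every initialization.

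## 1 Introduction

Mano (Anonymous, 2026) projects each neuron's momentum onto the tangent space of a sphere and normalizes the result. Its authors attribute its success to this geometry, the Oblique manifold, and name the lack of an explanation as their first limitation. Their convergence theorem gives stationarity, without momentum and under an alignment assumption. It does not say whether the point reached is a good network.

The standard setting for that question is a student network fitting a teacher of the same size (Saad & Solla, 1995). Even with orthonormal teacher neurons, the ReLU loss can have spurious local minima (Safran & Shamir, 2018). Their absence has been proved for quadratic activations, for two neurons, and for planar features. We know of no such theorem at arbitrary width for the smooth activations used in language models.

We prove one on Mano's manifold. For the model of Section 3.1, our contributions are as follows.

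- **A benign landscape at every width.** If the teacher is within order $1/k$ of orthonormal, every local minimum recovers it exactly. Every other critical point has inverse-polynomial negative curvature (Theorem 1).
- **A matching obstruction.** The order $1/k$ cannot be improved. Pairwise teacher correlations of order $-1/k^2$ already stabilize a compressed mirror image of the teacher (Theorem 2).
- **Global convergence of Mano.** Under the condition of Theorem 1, noisy row-wise Mano minimizes the loss in polynomial time. It needs no extra neurons, warm start or alignment assumption (Theorem 3).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Scalar functions act on matrices entrywise. For $d\ge k\ge2$, the Oblique manifold is
$$\mathcal M=\{W\in\mathbb R^{k\times d}:\text{ every row }w_a\text{ has norm }1\}.$$
The tangent projection $P_W$ removes from each row its component along $w_a$. The map $\mathcal N$ normalizes each row. An **$\varepsilon$-second-order point** has Riemannian gradient $|g|\le\varepsilon$ and Riemannian Hessian $H\succeq-\varepsilon$.

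Row-wise Mano with momentum $\mu\in[0,1)$ and gradient noise $\Xi_t$ is
$$M_t=\mu M_{t-1}+G_t+\Xi_t,\qquad W_{t+1}=\sqrt{1-\theta^2}\,W_t-\theta\,\mathcal N(P_{W_t}M_t),\tag{1}$$
with $M_{-1}=0$. This is Algorithm 1 of Anonymous (2026) with its orientation fixed, and with weight decay chosen to make the equilibrium row norm one. The iterates therefore remain on $\mathcal M$ without retraction. In that paper's ablation, the row-wise and rotating variants reach almost the same loss, 2.7393 and 2.7387.

## 3 Methodology

### 3.1 The Teacher–Student Model

Let $Z\sim N(0,1)$. Let $\sigma_e$ be the even part of the activation $\sigma$, and put $\sigma_2=\mathbb E\sigma''(Z)$. We call $\sigma\in C^3$ **admissible** if:

- $\sigma''$ and $\sigma'''$ are bounded, and $\sigma-\sigma_e$ is linear;
- its second and fourth Hermite coefficients are nonzero;
- $\kappa:=\mathbb E[\sigma_e'(Z)^2]/\sigma_2^2-1\le 1/6$.

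Section 4 verifies these conditions for SiLU, GELU and softplus. For a teacher $V\in\mathcal M$, define
$$L_V(W)=\frac1{2\sigma_2^2}\min_{u\in\mathbb R^d}\ \mathbb E_{x\sim N(0,I_d)}\Big(\sum_{a=1}^k\sigma(w_a\cdot x)+u\cdot x-\sum_{j=1}^k\sigma(v_j\cdot x)\Big)^2.\tag{2}$$
On $\mathcal M$ the means of the two networks agree, and the skip connection absorbs their odd parts. Hermite expansion gives
$$L_V(W)=\tfrac12\sum_{a,b}K(w_a\cdot w_b)-\sum_{a,j}K(w_a\cdot v_j)+\tfrac12\sum_{i,j}K(v_i\cdot v_j),\tag{3}$$
where
$$K(t)=\frac{t^2}2+\varphi(t),\qquad \varphi'(t)=\sum_{p=3,5,\dots}b_pt^p,\qquad b_p\ge0,\quad b_3>0,\quad\sum_pb_p=\kappa .$$
Let $\mathcal P$ be the group of signed permutation matrices. The loss vanishes on $\mathcal PV$. Distances to this set are measured in Frobenius norm.

### 3.2 The Pivot Direction

The quadratic part of (3) is $\frac14|W^\top W-V^\top V|^2$. It cannot distinguish an orthonormal teacher from a rotation of it within its span. The remaining part may supply curvature of only order $1/k$. A useful test direction must therefore cancel the quadratic contribution almost exactly.

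We move one student toward one teacher neuron, and move all other students along the dual basis vector of the first. Their mutual inner products are then unchanged to first order. After the gradient equations are substituted, the leading error from non-orthogonality becomes a square with a favorable sign. Summing over many such *pivots* gives the optimal dependence on $k$.

### 3.3 Theoretical Analysis

Constants in the following statements depend only on the admissible activation $\sigma$.

**Landscape analysis.** The first result classifies all approximate second-order points.

**Theorem 1 (Benign Landscape).** *There are $c_*,C_*>0$ with the following property. Suppose $\|VV^\top-I\|\le c_*/k$, and put $\varepsilon_*=k^{-C_*}$. Every $\varepsilon_*$-second-order point $W$ of $L_V$ on $\mathcal M$ satisfies*
$$\operatorname{dist}(W,\mathcal PV)\le C_*|g(W)|.$$
*In particular, the local minima are exactly the points of $\mathcal PV$. Every other critical point has a Hessian eigenvalue below $-\varepsilon_*$.*

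Appendix B contains the proof.

**Sharpness.** The allowed deviation from orthogonality has the best possible order.

**Theorem 2 (Mirror Minima).** *There is $C>0$ with the following property. Let $C/k\le\rho\le1/4$, and let $v_i\cdot v_j=-\rho/(k-1)$ for $i\ne j$, so that $\|VV^\top-I\|=\rho$. Then $L_V$ has a critical point on $\mathcal M$ with positive definite Hessian and loss at least $\kappa^2/5$.*

At this point each student is within $O(k^{-1/2})$ of its teacher, but together they have the opposite orientation. Appendix C gives the construction.

**Convergence analysis.** In (1), let $\Xi_t$ be a standard Gaussian matrix independent of $G_t$ and of the past. Let $G_t$ be the Euclidean gradient of (2) at $W_t$, or an estimate of it with mean squared error at most $\theta^2$.

**Theorem 3 (Global Convergence of Noisy Row-Wise Mano).** *There is $C>0$ with the following property. Let $V$ satisfy the condition of Theorem 1, and let $d\ge4$ and $\delta\in(0,1)$. If $0<\theta\le(\delta(1-\mu)/d)^C$ and $T\ge\theta^{-2}$, then for every $W_0\in\mathcal M$,*
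$$\frac1T\sum_{t<T}\mathbb E L_V(W_t)\le\delta .$$

Normalization biases the step, and momentum correlates the noise over time. Appendix D handles both effects directly.

## 4 Examples

**Standard activations.** Put $r(z)=\sigma_e'(z)/z$, and let $R$ be the length of a standard Gaussian vector in $\mathbb R^3$. Then
$$\mathbb Er(R)=\sigma_2,\qquad \kappa=\operatorname{Var}r(R)/\sigma_2^2,\qquad \mathbb E[\sigma(Z)\mathrm{He}_4(Z)]=\operatorname{Cov}(r(R),R^2).$$
The last quantity is nonzero if $r$ strictly decreases on $(0,\infty)$, as it does in each row of Table 1.

Since $r(z)=\int_0^1\sigma''(tz)\,dt$ and $\operatorname{Var}R=3-8/\pi<1/2$, we also have $\kappa\le\sup|\sigma'''|^2/(8\sigma_2^2)$. This covers softplus and SiLU. For GELU, direct integration gives $\mathbb E\sigma_e'(Z)^2=\frac1{12}+\frac2{3\sqrt3\pi}$.

Table 1: Admissible activations. Each has odd part $z/2$, and $\Phi$ is the normal distribution function.

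| Activation | $r(z)$ | $\sigma_2$ | $\sup\lvert\sigma'''\rvert$ | $\kappa$ |
|---|---|---|---|---|
| Softplus | $\frac{\tanh(z/2)}{2z}$ | $>0.20$ | $<0.10$ | $<0.04$ |
| SiLU | $\frac{\tanh(z/2)}{2z}+\frac14\operatorname{sech}^2(z/2)$ | $>0.34$ | $<0.31$ | $<0.11$ |
| GELU | $\frac{\Phi(z)-1/2}{z}+\Phi'(z)$ | $\frac3{4\sqrt\pi}$ | finite | $<0.15$ |

**Random teachers.** Independent uniform unit rows satisfy $\|VV^\top-I\|\le C\sqrt{k/d}$ with probability at least $1-2e^{-ck}$ (Vershynin, 2012, Theorem 5.58). With that probability, Theorems 1 and 3 apply once $d\ge C'k^3$.

**Removing the spheres.** The constraint cannot be dropped from Theorem 1.

**Proposition 4.** *The activation $\sigma(z)=z^2/2+\cos(4z)/8$ is admissible. For every teacher, $W=0$ is a strict spurious local minimum of (2) on $\mathbb R^{k\times d}$.*

*Proof.* We have $\sigma_2=1-2e^{-8}$, $\mathbb E\sigma''''(Z)=32e^{-8}$ and $\kappa\le1/(8\sigma_2^2)<1/6$. Put $m=k(\mathbb E\sigma(Z)-\sigma(0))>0$. Then $L_V(0)>0$, and $\sigma''(0)=-1$ gives
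$$L_V(W)=L_V(0)+\frac{m|W|^2+\sigma_2|WV^\top|^2}{2\sigma_2^2}+O(|W|^4).\qquad\square$$

## 5 Related Work

**Teacher–student landscapes.** The closest predecessor is Wu et al. (2018), who exclude spurious minima for two unit-norm ReLU neurons and an orthonormal teacher. Li et al. (2026) treat two unconstrained neurons, and Soltanolkotabi et al. (2019) treat quadratic activations. Zhou et al. (2021) use a linear term to reduce ReLU to its even part, as we do for smooth activations, and prove local convergence. Zimmermann et al. (2026) use a skip connection to remove spurious ReLU minima for planar features. Our construction in Theorem 2 follows Arjevani & Field (2021) in seeking critical points on a symmetric subspace.

**Learning at arbitrary width.** Earlier guarantees use tensor initialization (Zhong et al., 2017), a redesigned objective (Ge et al., 2018), or extra neurons (Li et al., 2020; Ren et al., 2025). Several allow more general teachers than ours. Theorem 3 instead uses the squared loss, the teacher's own width and an arbitrary initialization. Its saddle argument follows the linearization strategy of Ge et al. (2015).

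**Manifold optimization.** Benedetto & Fickus (2003) prove that the frame potential has no spurious minima. Jin (2026) uses rank-two directions to show that all local maximizers of the entrywise $\ell_4$ norm on the orthogonal group are signed permutations. Our pivot reduces to a rank-two rotation when the students are exactly orthogonal. Here we must also control their departure from orthogonality. For neuron-wise optimizers, Hübler et al. (2026) prove stationarity on the Oblique manifold, and Kim et al. (2026) study generalization through implicit bias.

## 6 Conclusion

**Limitations.** The model has Gaussian inputs, a known neuron radius, equal widths, unit output weights and an optimally fitted skip connection. Theorem 2 is a worst-case statement and does not determine the threshold for random teachers. Theorem 3 omits orientation rotation, and its exponents are not optimized. We do not show that SiLU or GELU has a worse landscape without the spheres, or that Mano is faster than AdamW or Muon.

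**Summary.** In this model, the hypothesis behind Mano holds at every width for teachers within order $1/k$ of orthonormal. Beyond that order, spurious minima can occur.

## A Derivatives of the Loss

In Appendices A–C, $O(\cdot)$ and $\lesssim$ hide constants depending only on $\sigma$. Put $Q=WW^\top$ and $X=WV^\top$, and define
$$e_a=\sum_{b\ne a}Q_{ab}K'(Q_{ab}),\qquad S_{ab}=K'(Q_{ab})\ \ (a\ne b),\qquad S_{aa}=\sum_jX_{aj}K'(X_{aj})-e_a .$$
Along the geodesic with tangent velocity $\xi$,
$$\dot Q_{ab}=\xi_a\cdot w_b+w_a\cdot\xi_b,\qquad \ddot Q_{ab}=2\xi_a\cdot\xi_b-(|\xi_a|^2+|\xi_b|^2)Q_{ab}.$$
Differentiating (3) gives
$$g=SW-K'(X)V,\qquad H[\xi]=\sum_{a<b}K''(Q_{ab})\dot Q_{ab}^2+\langle\xi,S\xi\rangle-\sum_{a,j}K''(X_{aj})(\xi_a\cdot v_j)^2.\tag{4}$$

Extend $K$ to an even $C^3$ function on $\mathbb R$ with bounded third derivative. Extend $g$ to all pairs of matrices by
$$g(W,V)=F-\operatorname{Diag}(FW^\top)W,\qquad F=K'(WW^\top)W-K'(WV^\top)V.$$
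Note that $g(V,V)=0$.

**Lemma 5 (Regularity).** *On the set $\|W\|,\|V\|\le B$, the following hold with constants polynomial in $B$ and independent of $k,d$. Distances between pairs $(W,V)$ are measured in operator norm.*

1. *The map $g$ is Lipschitz into the operator norm.*
2. *Its derivative $Dg$, viewed as an operator between Frobenius spaces, is bounded and Lipschitz.*
3. *For $W,V\in\mathcal M$, the least eigenvalue of $H$ is Lipschitz.*

*Proof.* Consider the matrix-valued maps that are bounded in operator norm and satisfy 1 and 2. This class contains $W$ and $V$. It is closed under sums, products, transposes and $\operatorname{Diag}$.

It is also closed under entrywise application of $\varphi'$. Indeed $|\varphi''(t)|\lesssim|t|$, so each row and column of $\varphi'(A)-\varphi'(A')$ has $\ell_1$ norm $\lesssim(\|A\|+\|A'\|)\|A-A'\|$. The Schur test gives the same bound for the operator norm. Taking $A'=0$ gives boundedness. The derivative is entrywise multiplication by $\varphi''(A)$, whose entries change by $O(\|A-A'\|)$. Hence $g$ belongs to the class.

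Finally, $H[\xi]=\langle\xi,D_Wg[\xi]\rangle$ for tangent $\xi$, and $\|P_W-P_{W'}\|\le2\|W-W'\|$. This gives 3. $\square$

Taking $B=\sqrt k$ gives bounds polynomial in $k$ on all of $\mathcal M$.

## B Proof of the Landscape Theorem

### B.1 Reduction to the Teacher Span

**Lemma 6.** *Suppose $\|VV^\top-I\|\le1/2$ and $W$ is an $\varepsilon$-second-order point. Let $Y$ be the component of $W$ orthogonal to the row space $\mathcal V$ of $V$. Then $\|Y\|^3\lesssim k^{3/2}\varepsilon$.*

*Proof.* Let $\omega=\|Y\|\in(0,\sqrt k]$. Choose a unit vector $n\perp\mathcal V$ such that $u=Wn$ has norm $\omega$. By (4), $|Su|\le\varepsilon$. Therefore $|u^\top K'(X)Vz|\lesssim\sqrt k\,\varepsilon$ for every unit $z\in\mathcal V$.

The map $z\mapsto K'(X)Vz$ acts between spaces of dimension $k$, so it has a singular value $\lesssim\sqrt k\,\varepsilon/\omega$. Hence some unit $z\in\mathcal V$ satisfies $|SWz|\lesssim\sqrt k\,\varepsilon/\omega$.

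The rotation $\xi=uz^\top-(Wz)n^\top$ has $\dot Q=0$ and $|\xi|^2\le k$. Since $K''\ge1$ on $[-1,1]$,
$$-k\varepsilon\le H[\xi]\le O(k\varepsilon/\omega)-\omega^2/2.\qquad\square$$

### B.2 Conditioning

In Sections B.2–B.4 we take $d=k$ and $V=I$. Put $\psi(t)=\varphi'(t)/t$ and $\chi=\varphi''-\psi$. On $[-1,1]$, the power series gives
$$b_3t^2\le\psi(t)\le\kappa t^2,\qquad\varphi''\ge3\psi,\qquad\chi\ge2\psi .$$
Both $\psi(t)$ and $\chi(t)/t^2$ are nondecreasing in $|t|$.

Let $h_a$ and $h^j$ be the row and column sums of the entries $W_{aj}\varphi'(W_{aj})$. Let $g_a$ and $g^j$ be the rows and columns of $g$. Define
$$c_a=\max_j|W_{aj}|,\qquad s_a=\sqrt{1-c_a^2},\qquad q_a=(Q_{ab})_{b\ne a},\qquad\Gamma_a=\varphi'(w_a)-h_aw_a .$$
The vector $\Gamma_a$ is the component of $\varphi'(w_a)$ orthogonal to $w_a$. Subtracting $\psi(c_a)w_a$, half of it, or zero in place of $h_aw_a$ shows that
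$$|\Gamma_a|\le\psi(c_a)\min(s_a,\tfrac12),\qquad|\Gamma_a|^2\le\kappa h_a.\tag{5}$$
The matrix $\bar S=S-I$ has diagonal entries $h_a-e_a$, and (4) becomes
$$g=\bar SW-\varphi'(W),\qquad H[\xi]=\sum_{a<b}K''(Q_{ab})\dot Q_{ab}^2+\langle\xi,\bar S\xi\rangle-\sum_{a,j}\varphi''(W_{aj})\xi_{aj}^2.\tag{6}$$

**Lemma 7 (Conditioning).** *If $\|g\|\le\varepsilon\le1/200$ and $H\succeq-\varepsilon$, then $\frac14I\preceq Q\preceq\frac54I$ and*
$$|q_a|^2\le e_a\le4(|\Gamma_a|+|g_a|)^2.\tag{7}$$

*Proof.* By (5), $|\Gamma_a+g_a|\le\kappa c_a^2s_a+\varepsilon\le0.07$. By (6),
$$\Gamma_a+g_a=\sum_{b\ne a}K'(Q_{ab})w_b-e_aw_a.$$
Let $\lambda$ be the least eigenvalue of $Q$. Since $|K'(t)|\ge|t|$,
$$\lambda|q_a|^2\le\lambda e_a\le\lambda\sum_{b\ne a}K'(Q_{ab})^2\le|\Gamma_a+g_a|^2\le0.005.\tag{8}$$

*Lower bound.* Suppose $\lambda<1/4$. Choose unit singular vectors with $Wz=\sqrt\lambda\,\alpha$ and $W^\top\alpha=\sqrt\lambda\,z$. Take $\xi_a=\alpha_a(z-\sqrt\lambda\,\alpha_aw_a)$, which is tangent and has $|\xi_a|\le|\alpha_a|$. Put
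$$p_{ab}=\alpha_a^2+\alpha_b^2\le1,\qquad J=\sum_{a<b}p_{ab}Q_{ab}^2=\sum_a\alpha_a^2|q_a|^2 .$$
Then
$$\dot Q_{ab}=\sqrt\lambda\,(2\alpha_a\alpha_b-p_{ab}Q_{ab}),\qquad\xi_a\cdot\xi_b=\alpha_a\alpha_b(1-\lambda p_{ab}+\lambda\alpha_a\alpha_bQ_{ab}).$$
Since $h_a\le\kappa$, equation (6) gives
$$H[\xi]\le\sum_{a<b}\big(K''(Q_{ab})\dot Q_{ab}^2+K'(Q_{ab})\ddot Q_{ab}\big)+\kappa .$$

We split the sum according to $K=t^2/2+\varphi$. Using $\sum_{b\ne a}Q_{ab}\alpha_b=-(1-\lambda)\alpha_a$, the quadratic part expands to
$$3\lambda-1+\lambda(4-6\lambda)\sum_a\alpha_a^4+2\lambda\sum_{a<b}p_{ab}^2Q_{ab}^2-J .$$
The same identity gives $(1-\lambda)^2\sum_a\alpha_a^4\le J$. As $(4-6\lambda)/(1-\lambda)^2\le4.5$, the quadratic part is at most $3\lambda-1+6.5\lambda J-J$.

For the other part put $t=|Q_{ab}|$. A $2\times2$ principal submatrix shows that $\lambda\le1-t$. Thus
$$\varphi''(Q_{ab})\dot Q_{ab}^2\le p_{ab}(1-t)(1+t)^2\varphi''(t)\le4\kappa p_{ab}t^2 .$$
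Here we used $pt^{p-3}(1-t)(1+t)^2\le4$: its maximum is $32/9$ for $p=3$ and at most $2p/(p-2)$ for $p\ge5$. Also
$$\varphi'(Q_{ab})\ddot Q_{ab}\le\varphi'(t)(1-t)p_{ab}\le\kappa p_{ab}t^2.$$
This part is therefore at most $5\kappa J\le J$. By (8), $\lambda J\le0.005$, so
$$H[\xi]\le-\tfrac14+0.0325+\tfrac16<-0.05,$$
a contradiction. Hence $\lambda\ge1/4$, and (8) gives (7).

*Upper bound.* Now $e_a\le0.02$ and $\sum_{b\ne a}|\varphi'(Q_{ab})|\le\kappa e_a$. Gershgorin's theorem gives $\bar S\succeq Q-1.03I$. Let $\Lambda=\|Q\|\ge1$. The Schur test gives $\|\varphi'(W)\|\le\kappa\sqrt\Lambda$. Evaluating $\bar SW=\varphi'(W)+g$ on the top singular vectors of $W$ yields $\Lambda-1.03\le\kappa+\varepsilon$. Hence $\Lambda\le5/4$. $\square$

### B.3 Pivot Inequalities

**Lemma 8 (Pivots).** *Suppose $\|g\|\le\varepsilon$, $H\succeq-\varepsilon$, and $k\varepsilon$ is sufficiently small. Fix $(a,j)$ and put*
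$$c=|W_{aj}|,\qquad s=\sqrt{1-c^2},\qquad\gamma=|g_a|+|g^j|\le2\varepsilon.$$
*Let $y$ be column $j$ of $W$ with entry $a$ deleted.*

1. *If $c=c_a$, then $|y|\lesssim s+|g_a|$. Suppose in addition that $c^2\ge3/5$, or that $c$ is the largest modulus in column $j$. Then*
$$c^2s^4\lesssim\varepsilon s^2+\gamma s+\gamma^2.\tag{9}$$
2. *If $c_a,\varepsilon\le\omega$ with $\omega$ sufficiently small, then*
$$(3-O(\omega))\psi(c)\le(1+O(\omega))(h_a+h^j)+O(\varepsilon).\tag{10}$$

*Proof.* By symmetry take $a=j=1$ and $W_{11}=c$. Let $z$ be the first column of $W^{-1}$. Put $\zeta=z-w_1$ and $\tau=v_1-cw_1$. Both are orthogonal to $w_1$, and $|\tau|=s$. Since $W\zeta=(0,-q_1)$, Lemma 7 gives $|\zeta|\le2|q_1|$.

The pivot direction is
$$\xi_1=\tau,\qquad\xi_b=-y_bz\quad(b>1).$$
It is tangent, and $|\xi|^2\lesssim s^2+|y|^2$. Moreover $\dot Q_{1b}=-cQ_{1b}$, and $\dot Q_{bb'}=0$ for $b,b'>1$.

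Write $t=K'(q_1)$, and let $\bar S'$ be $\bar S$ without its first row and column. Put $M=\psi(c)-h_1+e_1$ and $N=y\cdot\varphi'(y)$. The first column of the gradient equation (6) gives
$$t\cdot y=cM+g_{11},\qquad y^\top\bar S'y=N-c\,t\cdot y+O(\gamma|y|).$$
Here $|g_{11}|=|g_1\cdot\tau|\le\gamma s$. Substitute these identities into
$$\langle\xi,\bar S\xi\rangle=(\psi(c)-M)s^2-2(t\cdot y)(\tau\cdot\zeta)+(1+|\zeta|^2)\,y^\top\bar S'y .$$
Completing the square gives the key identity
$$\begin{aligned}H[\xi]={}&c^2\sum_{b>1}K''(Q_{1b})Q_{1b}^2+s^2\psi(c)-M\big(c^2+|\tau+c\zeta|^2\big)+|z|^2N\\&-\sum_{b,i}\varphi''(W_{bi})\xi_{bi}^2+O\big(\gamma(s+|y|)\big).\end{aligned}\tag{11}$$
Put $R=h_1-c^2\psi(c)\ge0$. Keeping only the first row and column of the last sum,
$$\sum_{b,i}\varphi''(W_{bi})\xi_{bi}^2\ge\varphi''(c)s^4+3c^2R+3z_1^2N.\tag{12}$$

*Part 1.* By (5) and (7), $|q_1|\le s/3+2|g_1|$. Since $y_b=cQ_{1b}+w_b\cdot\tau$, we get $|y|\lesssim s+|g_1|$.

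Maximality of $c$ in its row gives $M\ge0$. Also $s^2\psi(c)-c^2M=s^4\psi(c)+c^2R-c^2e_1$. Hence (11) and (12) imply
$$H[\xi]\le-\chi(c)s^4+c^2\sum_{b>1}Q_{1b}^2\chi(Q_{1b})+(|z|^2-3z_1^2)N+O(\gamma s+\gamma^2).\tag{13}$$
Since $c^2\ge1/k$ and $k\varepsilon$ is small, (5) and (7) also give $|q_1|\le0.175c^2$. In particular $|Q_{1b}|\le c$. The second term of (13) is therefore at most
$$\chi(c)|q_1|^4\le\tfrac8{81}\chi(c)s^4+O(\gamma^2).$$

Next, $|\zeta|\le0.35c^2$ and $z_1=c+\tau\cdot\zeta\ge0.825c$. Hence $|z|^2-3z_1^2\le1-1.9c^2$. If $c^2\ge3/5$, the third term of (13) is nonpositive. Otherwise $c$ is maximal in its column, so $N\le\psi(c)(\frac54-c^2)$. The third term is then at most
$$(1-1.9c^2)_+\big(\tfrac54-c^2\big)\psi(c)\le\tfrac58\chi(c)s^4 .$$
In both cases $H[\xi]\le-\frac14\chi(c)s^4+O(\gamma s+\gamma^2)$. Combine this with $H[\xi]\ge-\varepsilon|\xi|^2$ and $\chi(c)\ge2b_3c^2$ to obtain (9).

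*Part 2.* By (5) and (7), $|\zeta|\lesssim\omega$ and $e_1\lesssim h_1+\varepsilon^2$. The first term of (11) is thus $O(\omega h_1+\varepsilon)$. Both $c^2+|\tau+c\zeta|^2$ and $|z|^2$ equal $1+O(\omega)$. Now (10) follows from (11), (12), $-M\le h_1-\psi(c)$ and $N\le h^1$. $\square$

### B.4 Summing the Pivots

**Proposition 9.** *Let $\delta=\operatorname{dist}(W,\mathcal P)$. Suppose*
$$\|g\|\le\varepsilon,\qquad|g|\le\varepsilon(1+\delta),\qquad H\succeq-\varepsilon,$$
*with $k\varepsilon$ sufficiently small. Then $\delta^2\lesssim\sqrt{k\varepsilon}$.*

*Proof.* Call row $a$ *matched* if $c_a^2\ge3/5$, and call the column of its largest entry matched too. Let $y^{(a)}$ be the rest of that column. Lemma 8 gives $s_a\lesssim\varepsilon^{1/4}$ and $|y^{(a)}|\lesssim s_a+|g_a|$. Distinct matched rows therefore use distinct columns.

Let $n$ be the number of unmatched rows, which is also the number of unmatched columns. Put $D=\sum_{a\text{ matched}}s_a^2$ and $B=1+D+n\lesssim k$. Then $\delta^2\le2D+2n$, so $|g|\lesssim\varepsilon\sqrt B$. Sum (9) over the matched pivots and apply Cauchy–Schwarz:
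$$\frac{D^2}k\le\sum_{a\text{ matched}}s_a^4\lesssim\varepsilon D+|g|\sqrt D+|g|^2\lesssim\varepsilon B.\tag{14}$$

Let $c$ be the largest modulus in an unmatched row. Suppose $c$ exceeds a large constant times $\varepsilon^{1/4}$. Then its column is unmatched, and $c$ is maximal in that column. But (9) then gives $c^2\lesssim\varepsilon$. Hence (10) applies to every unmatched row with $\omega=O(\varepsilon^{1/4})$.

Put $A=\sum_{a\text{ unmatched}}h_a$. By (14), matched columns contribute at most $\kappa\sum_a|y^{(a)}|^4\lesssim\varepsilon B$ to $A$. Likewise, matched rows contribute $O(\varepsilon B)$ to $\sum_{j\text{ unmatched}}h^j$.

Multiply (10) by $W_{aj}^2$ and sum over the unmatched $n\times n$ block. Squared column norms are at most $5/4$, so
$$(3-O(\omega))A\le\big(\tfrac94+O(\omega)\big)A+O(\varepsilon B).$$
Thus $A\lesssim k\varepsilon$.

The squared entries of the unmatched block sum to at least $n-O(D+k\varepsilon^2)$. If $n>0$ and this sum were at least $n/2$, Cauchy–Schwarz would give $A\ge b_3/4$. That is impossible for small $k\varepsilon$. Therefore $n\lesssim D+k\varepsilon^2$.

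Now (14) reads $D^2\lesssim k\varepsilon(1+D)$, so $D\lesssim\sqrt{k\varepsilon}$. This forces $n=0$, and then $\delta^2\le2D$. $\square$

### B.5 Proof of Theorem 1

Put $\varepsilon=c_*/k$. We choose $c_*$ small and then $C_*$ large.

*Reduction.* Project the rows of $W$ onto $\mathcal V$ and normalize them. By Lemmas 5 and 6, this moves $W$ by at most $\varepsilon$ and gives an $\varepsilon$-second-order point of the problem in $\mathcal V$. Until the last step, $W$ denotes this point. By polar decomposition we may take $d=k$ and $\|V-I\|\le\varepsilon$.

*A norm bound.* The potential $w\mapsto\sum_jK(w\cdot v_j)$ has gradient $V^\top K'(Vw)$ and Hessian $V^\top\operatorname{diag}(K''(Vw))V$. On the unit sphere, both change by $O(\varepsilon)$ when $V$ is replaced by $I$. For $L_I$, the point $W$ therefore has $|g|\lesssim\sqrt k\,\varepsilon$ and $H\succeq-O(\varepsilon)$. Lemma 7 gives $\|W\|\le2$. From here on, Lemma 5 applies with constants independent of $k$.

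*Moving the students with the teacher.* Relabel the students and change their signs so that $\Delta=W-V$ has norm $\delta=\operatorname{dist}(W,\mathcal PV)$. Put $\widetilde W=\mathcal N(I+\Delta)$. Row $a$ of $I+\Delta$ has squared norm $1+O(\varepsilon|\Delta_a|)$. Hence
$$|\widetilde W-I-\Delta|\lesssim\varepsilon\delta,\qquad\|\widetilde W-W\|\lesssim\varepsilon .$$
By Lemma 5, the pair $(\widetilde W,I)$ has $\|g\|\lesssim\varepsilon$ and $H\succeq-O(\varepsilon)$. Since $g(V,V)=g(I,I)=0$, the same lemma gives
$$|g(I+\Delta,I)-g(V+\Delta,V)|\le\int_0^1\big|\big(D_Wg(I+t\Delta,I)-D_Wg(V+t\Delta,V)\big)[\Delta]\big|\,dt\lesssim\varepsilon\delta .$$
So $|g(\widetilde W,I)|\lesssim\varepsilon(1+\delta)$. Also $\delta\le\operatorname{dist}(\widetilde W,\mathcal P)+O(\sqrt k\,\varepsilon)$. Proposition 9, applied to $\widetilde W$, yields $\delta\lesssim c_*^{1/4}$.

*Local convexity.* Return to the original point in $\mathbb R^{k\times d}$. After relabeling, it lies within $O(c_*^{1/4})$ of $V$. Let $V^\circ$ be the polar factor of $V$. At the pair $(V^\circ,V^\circ)$, equation (4) gives
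$$H[\xi]=\tfrac12|\dot Q|^2+(1+\kappa)|\xi|^2-|\xi V^{\circ\top}|^2\ge\kappa|\xi|^2 .$$
By Lemma 5, $H\succeq\kappa/2$ along the minimizing geodesic from $V$ to $W$. Integrating along it gives $|g(W)|\ge\frac\kappa2|W-V|$. $\square$

## C Proof of Sharpness

First take $d=k$. Let $\Pi=\mathbf 1\mathbf 1^\top/k$. For $|x|\le2$, define
$$W(x)=\sqrt{\frac{k-x^2}{k-1}}\,(I-\Pi)+x\Pi\in\mathcal M .$$
Up to rotation, the teacher is $V=W(b)$ with $b=\sqrt{1-\rho}$.

At $W=W(x)$, all off-diagonal entries of $Q$ and $X$ are $O(1/k)$, and $|w_a-v_a|^2=O(1/k)$. Consequently, in operator norm,
$$W=I-\Pi+x\Pi+O(1/k),\qquad S=Q+\kappa I+O(1/k),\qquad K'(X)=X+\kappa I+O(1/k).$$

**The critical point.** By permutation symmetry, $g=\gamma_1(I-\Pi)+\gamma_2\Pi$. Since $g$ is tangent, $\gamma_2=0$ implies $\gamma_1=0$. By (4),
$$\gamma_2=(x^2+\kappa)x-(xb+\kappa)b+O(1/k)=(x-b)(x^2+bx+\kappa)+O(1/k).$$
We have $b^2-4\kappa\ge1/12$. The cubic therefore has the simple root
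$$x_*=-\tfrac12\big(b+\sqrt{b^2-4\kappa}\big).$$
Its derivative there is $3x_*^2+\kappa-b^2=(b-x_*)\sqrt{b^2-4\kappa}\ge1/4$. The intermediate value theorem gives an exact critical point at $x=x_*+O(1/k)$.

**The Hessian.** For tangent $\xi$ we have $(\xi_a\cdot v_a)^2\lesssim|\xi_a|^2/k$. Thus (4) gives
$$H[\xi]\ge\tfrac12|\xi W^\top+W\xi^\top|^2+\langle\xi,(Q+\kappa I)\xi\rangle-|\xi V^\top|^2-O(1/k)|\xi|^2 .$$
In an orthonormal basis starting with $\mathbf 1/\sqrt k$, write $\xi=\begin{pmatrix}p&q^\top\\r&N\end{pmatrix}$. Up to $O(1/k)|\xi|^2$, the right side equals
$$(3x_*^2+\kappa-b^2)p^2+\tfrac12|N+N^\top|^2+\kappa|N|^2+(x_*^2+\kappa)|q|^2+2x_*\,q\cdot r+(x_*^2+\kappa+\rho)|r|^2 .$$
Because $x_*^2+\kappa=-bx_*$, the $2\times2$ form in $(q,r)$ has determinant
$$b^2x_*^2+\rho(x_*^2+\kappa)-x_*^2=\rho\kappa .$$
Its trace lies in $(0,3]$. Hence $H\succeq\rho\kappa/3-O(1/k)$, which is positive for $\rho\ge C/k$.

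If $d>k$, the additional directions contribute $\langle\xi,S\xi\rangle>0$. Finally, $b^2-x_*^2\ge\kappa$. The quadratic part of the loss alone is therefore at least $\kappa^2/4-O(1/k)\ge\kappa^2/5$. $\square$

## D Proof of Convergence

In this appendix, $\lesssim$ and $O(\cdot)$ hide fixed powers of $d/(1-\mu)$. On $\mathcal M$, the loss, its Euclidean gradient, the constants of Lemma 5 and $1/\varepsilon_*$ are all $O(1)$. Each step has length $O(\theta)$. Put
$$\ell=\lceil\theta^{-1/24}\rceil,\qquad N=\lceil\ell/\theta\rceil\le T,\qquad g_t=g(W_t).$$
Let $\mathcal F_t$ contain all randomness through step $t$.

### D.1 The Mean Step

For $t\ge\ell$, let $Z_t=\sum_{i<\ell}\mu^i\Xi_{t-i}$, which is independent of $\mathcal F_{t-\ell}$. Define
$$F(W,Z)=\mathcal N\Big(\frac{g(W)}{1-\mu}+P_WZ\Big),\qquad f(W)=\mathbb EF(W,Z_t).$$
Unroll the momentum. The iterate moves by $O(\theta\ell)$ in $\ell$ steps, and $\mu^\ell\le\theta$. Hence, in $L^2$,
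$$P_{W_t}M_t=\frac{g_{t-\ell}}{1-\mu}+P_{W_{t-\ell}}Z_t+O(\theta\ell).$$
For vectors, $|\mathcal N(a)-\mathcal N(b)|\le2|a-b|/|b|$. An isotropic Gaussian vector $b$ in dimension at least three, with any mean and coordinate variance at least one, satisfies $\mathbb E|b|^{-2}\le1$. Cauchy–Schwarz therefore gives
$$W_{t+1}-W_t=-\theta\big(f(W_{t-\ell})+E_t+R_t\big),\qquad|R_t|\lesssim1,\quad\mathbb E|R_t|\lesssim\theta\ell,\tag{15}$$
where $E_t=F(W_{t-\ell},Z_t)-f(W_{t-\ell})$. The $E_t$ are bounded and have mean zero given $\mathcal F_{t-\ell}$. They are thus uncorrelated at lags of at least $\ell$.

For a single tangent row, $m\mapsto\mathbb E\mathcal N(m+Z)$ is the gradient of the radial convex function $\mathbb E|m+Z|$. This function has bounded third derivatives, since it is a Gaussian convolution of a Lipschitz function. Its Hessian at zero is $\frac{d-2}{d-1}\mathbb E|Z|^{-1}I$. It follows that
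$$\langle g,f\rangle\gtrsim|g|^2,\qquad f=\beta g+O(|g|^2)\quad\text{for a scalar }1\lesssim\beta\lesssim1.\tag{16}$$
By smoothness, (15) and (16),
$$\theta\,\mathbb E|g_{t-\ell}|^2\lesssim\mathbb EL_V(W_t)-\mathbb EL_V(W_{t+1})+O(\theta^2\ell).$$
Summing and using $T\ge\theta^{-2}$ gives
$$\frac1T\sum_{t<2T}\mathbb E|g_t|^2\lesssim\theta\ell.\tag{17}$$

### D.2 Time Spent near Saddles

Fix $t<T$ and put
$$D_t=\theta\ell^3+\frac{\ell^2}N\sum_{i<N}\mathbb E|g_{t+i}|^2 .$$
By (17), the average of $D_t$ over $t<T$ is $O(\theta\ell^3)$. Sum (15), using Cauchy–Schwarz for $f$ and $R$ and decorrelation for $E$. This gives
$$\mathbb E|W_{t+i}-W_t|^2\lesssim D_t\qquad(0\le i\le N+\ell).\tag{18}$$

Let $A_t$ be the event that the least Hessian eigenvalue $-\gamma$ at $W_t$ is below $-\varepsilon_*$. On $A_t$, choose measurably a corresponding unit eigenvector $v$. Off $A_t$, set $v=0$ and $\gamma=0$. Define
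$$y_i=\langle v,g_t\rangle-\gamma\langle v,W_{t+\ell+i}-W_t\rangle,$$
$$\omega_i=\langle v,\mathcal N(P_{W_t}Z_{t+\ell+i})\rangle,\qquad m_i=\langle v,E_{t+\ell+i}\rangle-\omega_i .$$
Taylor expansion gives $\langle v,g_{t+i}\rangle=y_i+O(\theta\ell+|W_{t+i}-W_t|^2)$. By (15), (16) and (18),
$$y_{i+1}=(1+\theta\beta\gamma)y_i+\theta\gamma(\omega_i+m_i+r_i),\qquad\mathbb E|r_i|\lesssim D_t+\mathbb E|g_{t+i}|^2.\tag{19}$$
The normalization estimate of Section D.1, applied conditionally on $\mathcal F_{t+i}$, also gives $\mathbb Em_i^2\lesssim D_t+\mathbb E|g_{t+i}|^2$. Moreover $\mathbb E[m_i\mid\mathcal F_{t+i}]=0$.

**Upper bound.** Put $a_i=(1+\theta\beta\gamma)^{-i-1}$ and $\Omega=\sum_{i<N}a_i\omega_i$. Solving (19) gives
$$a_{N-1}y_N=y_0+\theta\gamma\Omega+\theta\gamma\sum_{i<N}a_i(m_i+r_i).$$
On $A_t$, the left side is $O(e^{-\ell\beta\varepsilon_*/2})=O(\theta)$, because $y_N$ is bounded. The $r_i$ contribute $O(\ell D_t)$ in $L^1$. By decorrelation, the $m_i$ contribute $O(\theta\sqrt{\ell ND_t})=O(D_t)$. Since $y_0=\langle v,g_t\rangle+O(\theta\ell)$,
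$$\mathbb E\big[\mathbf 1_{A_t}\,|\langle v,g_t\rangle+\theta\gamma\Omega|\big]\lesssim\ell D_t.\tag{20}$$

**Lower bound.** Condition on $\mathcal F_t$, within $A_t$. The $\omega_i$ are bounded, centered and have variance $1/(d-1)$. Their covariances are nonnegative. Indeed, the $Z$'s are nonnegatively correlated isotropic Gaussians, and $\mathbb E\mathcal N(m+Z)$ is a nonnegative multiple of $m$. Therefore
$$\|\Omega\|_{L^2}\gtrsim|a|\gtrsim\theta^{-1/2}.$$
Splitting the indices modulo $\ell$ gives sums of independent terms, so $\|\Omega\|_{L^4}\lesssim\ell|a|$. By Hölder's inequality,
$$\|\Omega\|_{L^1}\ge\|\Omega\|_{L^2}^3/\|\Omega\|_{L^4}^2\gtrsim\theta^{-1/2}\ell^{-2}.$$
The law of $\Omega$ is symmetric, so adding a constant cannot decrease its mean absolute value. Thus (20) gives $\Pr(A_t)\lesssim\theta^{-1/2}\ell^3D_t$. Averaging,
$$\frac1T\sum_{t<T}\Pr(A_t)\lesssim\sqrt\theta\,\ell^6\lesssim\theta^{1/4}.\tag{21}$$

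### D.3 Proof of Theorem 3

Off $A_t$ we have $L_V(W_t)\lesssim|g_t|^2$. If $|g_t|\le\varepsilon_*$, this follows from Theorem 1 and smoothness. Otherwise it follows from boundedness of the loss. By (17) and (21),
$$\frac1T\sum_{t<T}\mathbb EL_V(W_t)\lesssim\theta^{1/4}.$$
The right side, including its hidden factor, is at most $\delta$ when $C$ is large enough. $\square$
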